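# Short Memory of Max-Stable Time Series as a Donsker Property: Uniform Central Limit Theorems Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary max-stable time series, we show that summability of the tail dependence coefficients is necessary and sufficient for uniform central limit theorems at the standard rate. Under this condition alone, the empirical process of lagged vectors has a Gaussian limit over every uniformly bounded, pointwise measurable universal Donsker class. The same holds for the tail empirical process and the empirical process of cluster functionals, formed from observations censored at any intermediate threshold. For cluster functionals, the blocks must be long and must rarely contain an exceedance. In particular, the Hill estimator and the tail dependence estimator based on $k\to\infty$ upper order statistics are asymptotically normal if $k=o(n^{2/3})$. Without summability, even the exceedance count fails to be tight at the standard rate. The proofs rest on a maximal inequality that is sharp in order and holds under both short and long memory. An example shows that summability does not imply strong mixing.

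## 1. Introduction

Statistical statements about the extremes of a stationary time series $X=(X_t)_{t\in\mathbb Z}$ are based on the observations above a high threshold. Their serial dependence is commonly summarized by the tail dependence coefficients

$$\chi_t=\lim_{u\to\infty}\mathbb P(X_t>u\mid X_0>u),\qquad \chi_T=\lim_{u\to\infty}\mathbb P\Big(\min_{s\in T}X_s>u\,\Big|\,X_0>u\Big),$$

where $T\subset\mathbb Z$ is finite and contains $0$. These limits exist if $X$ is max-stable, which we assume throughout. With $\mathbf X_t=(X_{t+s})_{s\in T}$, the empirical version of $\chi_T$ is

$$\widehat\chi_{T,n}(u)=\frac{\sum_{t=1}^n\mathbf 1\{\min\mathbf X_t>u\}}{\sum_{t=1}^n\mathbf 1\{X_t>u\}}.\tag{1}$$

Oesting and Rapp [20] proved that (1) is asymptotically normal at deterministic intermediate thresholds as soon as

$$\sigma^2:=\sum_{t\in\mathbb Z}\chi_t<\infty .\tag{2}$$

By [19], condition (2) is exactly short range dependence (SRD) in the sense of Kulik and Spodarev [16]. Oesting and Rapp also showed that the normalized variance of the denominator of (1) diverges when (2) fails. This suggests that (2) is the boundary of classical statistical theory for max-stable time series.

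Most of that theory needs limit theorems that are uniform over a class of functions. Uniformity is already needed when $u$ in (1) is replaced by an order statistic, as is done in practice. The known uniform results assume more than (2).

- Limit theorems for general classes use summable $\beta$-mixing coefficients [7, 22]. The bound of Dombry and Eyi-Minko [3] provides these when $\sum_t t^2\chi_t<\infty$.
- The standard theory of tail empirical processes [8, 23] and of cluster functionals [9] uses $\beta$-mixing at a rate tied to the threshold. See [6] for an approach through weak dependence coefficients.
- Association, the tool of [20], has been applied to the class of half-lines. Louhichi [18] needs covariances of order $t^{-b}$ with $b>4$, and Demichev [2] relaxes this under assumptions on the bivariate laws.

For central limit theorems for a single function of a max-stable field, see also [15].

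We prove that (2) alone is sufficient and that it cannot be weakened. The main result, Theorem 7, covers the ordinary empirical process, the tail empirical process of censored observations and the empirical process of cluster functionals. The index class may be any uniformly bounded, pointwise measurable class that is Donsker for every i.i.d. sequence. No entropy, smoothness or mixing condition is imposed, and every intermediate threshold is allowed. For the first two processes, unbounded weights are permitted under an integral test.

Theorem 11 is the converse. If the exceedance count is tight at the standard rate along one threshold sequence, then (2) holds. So the phase transition found in [20] for variances also takes place in distribution.

The main tool is Theorem 5, which holds whether or not (2) does. It bounds the mean squared error, uniformly over a class, by a multiple of the variance of a single exceedance count. To see why pairwise coefficients suffice, write $X$ as the maximum of a Poisson process of functions. Adding one function changes the observations only at the times where it exceeds the current maximum. The empirical measure therefore changes in total variation by at most twice the number of such times, and the second moment of this number involves only pairs of times. We turn this observation into a uniform bound by the interpolation method of Ivanisvili, van Handel and Volberg [14].

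Section 2 collects facts about max-stable time series, and Section 3 proves the maximal inequality. Section 4 states the limit theorems and applies them to random thresholds. Section 5 proves the converse and examines the remaining assumptions. Appendix A contains the proof of Theorem 7.

## 2. Max-Stable Time Series

After an increasing transformation we may assume unit Fréchet margins. We put $p(u)=\mathbb P(X_0>u)=1-e^{-1/u}$, with $p(0)=1$. By de Haan's representation [13],

$$X_t=\max_{\xi\in\eta}\xi_t,\qquad t\in\mathbb Z,$$

where $\eta$ is a Poisson process on $[0,\infty)^{\mathbb Z}\setminus\{0\}$. Its intensity $\nu$, the exponent measure, is $\sigma$-finite, shift invariant and homogeneous of order $-1$. Moreover, $\nu(\xi_0>x)=1/x$ and $\chi_t=\nu(\xi_0>1,\xi_t>1)$. It follows that

$$\nu(\xi_s>x,\ \xi_t>y)\le\frac{\chi_{s-t}}{x\wedge y}\le\chi_{s-t}\Big(\frac1x+\frac1y\Big).\tag{3}$$

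The series $X$ is associated [21, Section 5.4]. We write

$$N_n(u)=\sum_{t=1}^n\mathbf 1\{X_t>u\},\qquad V_n=\sum_{s,t=1}^n\chi_{s-t}.$$

The indicators at times $s$ and $t$ have covariance $e^{-2/u}(e^{\chi_{s-t}/u}-1)$, so

$$\operatorname{Var}N_n(u)\ge e^{-2}V_n/u\ge e^{-2}p(u)V_n,\qquad u\ge1.\tag{4}$$

**Definition 1** ([16]). The series $X$ is SRD if, for every finite measure $\mu$ on $\mathbb R$,

$$\sum_{t}\iint\big|\operatorname{Cov}(\mathbf 1\{X_0>u\},\mathbf 1\{X_t>v\})\big|\,\mu(\mathrm du)\,\mu(\mathrm dv)<\infty .$$

Otherwise it is long range dependent (LRD).

We use this notion only through its equivalence with (2), which is [19, Theorem 4.3].

Suppose that $X$ is SRD. For all $s$ and $\varepsilon>0$ we have $\sum_t\nu(\xi_s>\varepsilon,\xi_t>\varepsilon)=\sigma^2/\varepsilon<\infty$. Hence $\xi_t\to0$ as $|t|\to\infty$ for $\nu$-almost every $\xi$. Let $a(\xi)$ be the first time at which $\xi$ attains its maximum, and let $\nu_0$ be the restriction of $\nu$ to $\{a=0\}$. Put

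$$\xi^j=(\xi_{t-j})_{t\in\mathbb Z},\qquad A(\xi)=\{t:\xi_t>1\}.$$

Shift invariance gives, for measurable $F\ge0$,

$$\int F\,\mathrm d\nu=\int\sum_{j\in\mathbb Z}F(\xi^j)\,\nu_0(\mathrm d\xi),\qquad\text{and in particular}\qquad\int|A|^2\,\mathrm d\nu_0=\sigma^2 .\tag{5}$$

The measure $\nu_0$ is nonzero and homogeneous, so $\vartheta:=\nu_0(\xi_0>1)$ lies in $(0,1]$.

Finally, we need two facts about a Poisson process $\eta$ with arbitrary $\sigma$-finite intensity $\mu$. Write $D_\xi F=F(\eta+\delta_\xi)-F(\eta)$. For $h\ge0$, the Mecke formula [17, Theorem 4.1] reads

$$\mathbb E\sum_{\xi\in\eta}h(\xi,\eta)=\int\mathbb E\,h(\xi,\eta+\delta_\xi)\,\mu(\mathrm d\xi).$$

For square integrable $F$, the first term of the Fock space expansion [17, Chapter 18] gives

$$\operatorname{Var}F\ge\int(\mathbb E D_\xi F)^2\,\mu(\mathrm d\xi).\tag{6}$$

## 3. Uniform variance behavior

A *class* will mean a set $\mathcal F$ of measurable functions from a standard Borel space to $[-1,1]$ that is pointwise measurable. That is, each member is a pointwise limit of a sequence from one fixed countable subset. For a signed measure $\lambda$ we write $\lambda f=\int f\,\mathrm d\lambda$ and $\|\lambda\|_{\mathcal F}=\sup_{f\in\mathcal F}|\lambda f|$. Its total variation norm is denoted by $|\lambda|$. The symbols $\varepsilon_i$ denote independent symmetric signs.

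**Definition 2.** A class is *admissible* if it is a universal Donsker class, that is, $Q$-Donsker for every probability measure $Q$. The *type constant* $\tau(\mathcal F)$ is the smallest $\tau\in[0,\infty]$ such that

$$\mathbb E\Big\|\sum_i\varepsilon_ia_i\delta_{x_i}\Big\|_{\mathcal F}^2\le\tau^2\sum_ia_i^2$$

for all finite families of points $x_i$ and real numbers $a_i$.

Classes with a finite uniform entropy integral are admissible. These include VC-subgraph classes [24, Sections 2.5 and 2.6], and further examples are given in [10]. Chaining gives $\tau\le C\sqrt v$ for a class of sets of VC dimension $v\ge1$, and Doob's inequality gives $\tau\le2$ for the half-lines $(y,\infty)$.

It is immediate from the definition that $\tau$ does not increase when all members of a class are composed with one map, or multiplied by one function bounded by $1$. The next lemma is essentially due to Zinn [25].

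**Lemma 3.**

(a) *Every admissible class has a finite type constant.*

(b) *For finitely many finitely supported signed measures $\lambda_i$,*
$$\mathbb E\Big\|\sum_i\varepsilon_i\lambda_i\Big\|^2_{\mathcal F}\le\tau(\mathcal F)^2\sum_i|\lambda_i|^2 .$$

*Proof.* (a) Let $W_Q$ be the centered Gaussian process with covariance $Q(fg)$. For $Q=\sum a_i^2\delta_{x_i}$ it equals $\sum g_ia_i\delta_{x_i}$ with independent standard normal $g_i$. By Jensen's inequality,
$$\mathbb E\|W_Q\|_{\mathcal F}^2\ge\frac2\pi\,\mathbb E\Big\|\sum\varepsilon_ia_i\delta_{x_i}\Big\|_{\mathcal F}^2.$$
If $\tau=\infty$, there are thus probability measures $Q_j$ with $\mathbb E\|W_{Q_j}\|_{\mathcal F}^2\ge4^j$.

Let $Q=\sum_{j\ge1}2^{-j}Q_j$. Then $W_Q$ is the sum of $2^{-j/2}W_{Q_j}$ and an independent centered process, so $\mathbb E\|W_Q\|_{\mathcal F}^2\ge2^j$ for every $j$. But $\mathcal F$ is bounded and $Q$-Donsker, so $\|W_Q\|_{\mathcal F}$ is almost surely finite. By Fernique's theorem it is square integrable, a contradiction.

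(b) Write $\lambda_i=|\lambda_i|\,\mathbb E[s_i\delta_{Y_i}]$, where $Y_i$ is drawn from the normalized variation of $\lambda_i$ and $s_i$ is the sign of $\lambda_i(\{Y_i\})$. Now apply Jensen's inequality and Definition 2. ∎

The interpolation argument in the next proof comes from [14], where it is carried out on the discrete cube. Gordin [12, Corollary 2.9] obtained a Banach space valued Poincaré inequality for finitely many Poisson variables by this method. We need a general intensity and different norms on the two sides, so we give a direct proof.

**Proposition 4.** *Let $\mathcal F$ be a class with $\tau(\mathcal F)<\infty$, and let $\eta$ be a Poisson process with $\sigma$-finite intensity $\mu$. Let $\Lambda=\Lambda(\eta)$ be a finitely supported signed measure depending measurably on $\eta$. Suppose that $|\Lambda(\eta)|\le C(1+\eta(K))$ for a constant $C$ and a set $K$ with $\mu(K)<\infty$. Then*

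$$\mathbb E\|\Lambda-\mathbb E\Lambda\|_{\mathcal F}^2\le2\pi^2\,\tau(\mathcal F)^2\int\mathbb E|D_\xi\Lambda|^2\,\mu(\mathrm d\xi).$$

*Proof.* By monotone convergence we may assume that $\mathcal F$ is finite. The vectors $(\lambda f)_{f\in\mathcal F}$ with $\lambda$ finitely supported form a finite-dimensional space. On this space let $\|\cdot\|$ be the maximum norm. Let $|v|_*$ be the infimum of $|\lambda|$ over all $\lambda$ that represent $v$, which is also a norm. Lemma 3(b) gives

$$\mathbb E\Big\|\sum\varepsilon_iv_i\Big\|^2\le\tau^2\sum|v_i|_*^2.\tag{7}$$

It suffices to prove

$$\mathbb E\|F-\mathbb EF\|^2\le2\pi^2\tau^2\int\mathbb E|D_\xi F|_*^2\,\mu(\mathrm d\xi)\tag{8}$$

for every $F$ with values in this space that satisfies the growth bound.

We may also assume that $\mu$ is finite. Indeed, let $K\subset K_1\subset K_2\subset\cdots$ be sets of finite measure that exhaust the space, and let $F_m$ be the conditional expectation of $F$ given the points in $K_m$. Then $F_m\to F$ in $L^2$. For $\xi\in K_m$, the difference $D_\xi F_m$ is the conditional expectation of $D_\xi F$. By Jensen's inequality, (8) for all $F_m$ implies (8) for $F$.

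For $r\in[0,1]$, keep each point of $\eta$ independently with probability $r$, and add an independent Poisson process with intensity $(1-r)\mu$. Call the result $\zeta_r$. Put $b_\xi=1$ for the points that were kept and $b_\xi=0$ for those that were added. By the growth bound,
$$\psi(r)=\mathbb E[F(\zeta_r)\mid\eta]$$
is smooth on $[0,1]$. It satisfies $\psi(0)=\mathbb EF$ and $\psi(1)=F(\eta)$.

For $\xi\in\zeta_r$ put $v_\xi=F(\zeta_r)-F(\zeta_r-\delta_\xi)$. Differentiating the Bernoulli and Poisson weights gives, for $0<r<1$,

$$\psi'(r)=\mathbb E\Big[\frac1r\sum_{\xi\in\zeta_r}b_\xi v_\xi-\int D_\xi F(\zeta_r)\,\mu(\mathrm d\xi)\,\Big|\,\eta\Big]=\mathbb E\Big[\sum_{\xi\in\zeta_r}\frac{b_\xi-r}{r(1-r)}\,v_\xi\,\Big|\,\eta\Big].$$

The second equality is the Mecke formula for the added points.

Unconditionally, the kept and added points form independent Poisson processes with intensities $r\mu$ and $(1-r)\mu$. So $\zeta_r$ has the law of $\eta$, and given $\zeta_r$ the $b_\xi$ are independent Bernoulli variables with mean $r$. Let $b'_\xi$ be independent copies of them. Symmetrization and (7) give

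$$\mathbb E\Big\|\sum_{\xi\in\zeta_r}(b_\xi-r)v_\xi\Big\|^2\le\mathbb E\Big\|\sum_{\xi\in\zeta_r}\varepsilon_\xi(b_\xi-b'_\xi)v_\xi\Big\|^2\le2r(1-r)\,\tau^2\,\mathbb E\sum_{\xi\in\zeta_r}|v_\xi|_*^2 .$$

By the Mecke formula, the last expectation equals the integral $I$ in (8). Hence $\mathbb E\|\psi'(r)\|^2\le2\tau^2I/(r(1-r))$. Minkowski's inequality and $\int_0^1(r(1-r))^{-1/2}\,\mathrm dr=\pi$ prove (8). ∎

We now apply this to $X$. Put $M_t=\max\mathbf X_t$.

**Theorem 5.** *Let $X$ be any stationary max-stable time series with unit Fréchet margins, and let $\mathcal F$ be a class on $[0,\infty)^T$ with $\tau(\mathcal F)<\infty$. For all $n\ge1$ and $u\ge0$, the measure $\Lambda=\sum_{t=1}^n\mathbf 1\{M_t>u\}\,\delta_{\mathbf X_t}$ satisfies*

$$\mathbb E\|\Lambda-\mathbb E\Lambda\|_{\mathcal F}^2\le320\,|T|^3\,\tau(\mathcal F)^2\,p(u)\,V_n .\tag{9}$$

*Proof.* For $s\in T$ put $Z_{t,s}=X_{t+s}$ if $M_t>u$, and $Z_{t,s}=u$ otherwise. Adding $\xi$ to $\eta$ changes the $t$-th summand of $\Lambda$ only if $\xi_{t+s}>Z_{t,s}$ for some $s\in T$. Thus

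$$|D_\xi\Lambda|\le2\sum_{s\in T}\sum_{t=1}^n\mathbf 1\{\xi_{t+s}>Z_{t,s}\}.$$

The Cauchy–Schwarz inequality in $s$ and (3) yield

$$\int|D_\xi\Lambda|^2\,\nu(\mathrm d\xi)\le4|T|\sum_{s\in T}\sum_{t,t'=1}^n\chi_{t-t'}\Big(\frac1{Z_{t,s}}+\frac1{Z_{t',s}}\Big).$$

The variable $1/X_{t+s}$ is standard exponential and decreasing in $X$. By association,
$$\mathbb E\big[\mathbf 1\{M_t>u\}/X_{t+s}\big]\le\mathbb P(M_t>u)\le|T|\,p(u).$$
For $u>0$ we also have $\mathbb P(M_t\le u)/u\le e^{-1/u}/u\le p(u)$, and for $u=0$ the event $\{M_t\le u\}$ is null. Therefore $\mathbb E[1/Z_{t,s}]\le2|T|p(u)$, and

$$\int\mathbb E|D_\xi\Lambda|^2\,\nu(\mathrm d\xi)\le16|T|^3p(u)V_n.$$

Proposition 4 gives (9), since $32\pi^2<320$. ∎

**Remark 6.**

(a) For $u\ge1$, (4) shows that the right side of (9) is at most a universal multiple of $|T|^3\tau(\mathcal F)^2\operatorname{Var}N_n(u)$. So (9) has the exact order in $n$ and $u$ whenever $\mathcal F$ contains $\mathbf 1\{x_0>u\}$.

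(b) For the empirical distribution function $\widehat F_n$ of any stationary max-stable series with marginal distribution function $F$, we obtain

$$e^{-2}\,\frac{V_n}{n^2}\le\mathbb E\sup_x|\widehat F_n(x)-F(x)|^2\le1280\,\frac{V_n}{n^2}.$$

(c) If $\chi_t\sim Ct^{-\delta}$ with $0<\delta<1$, then $\|\Lambda-\mathbb E\Lambda\|_{\mathcal F}/(np(u))$ is $O((n^\delta p(u))^{-1/2})$ in $L^2$. The rate found for one count in [20, Proposition 8] is thus an upper bound uniformly over $\mathcal F$.

## 4. Uniform asymptotic normality

We call thresholds $u_n$ *intermediate* if $u_n\to\infty$ and $k_n:=np(u_n)\to\infty$. The censored observations are
$$\mathbf Y_{n,t}=(\mathbf X_t/u_n)\vee1,$$
where the maximum is taken in each coordinate.

To include unbounded functions, fix a nondecreasing weight $w:[0,\infty)\to[1,\infty)$ with

$$\int_1^\infty w(x)\,x^{-3/2}\,\mathrm dx<\infty,\tag{10}$$

and put $f_w(x)=w(\max x)f(x)$. The choice $w\equiv1$ is allowed.

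Let $x$ be a finite or infinite sequence with finitely many entries above $1$. Its *core* $c(x)$ is the part of $x\vee1$ from the first to the last such entry. It is the empty word $\varnothing$ if there is no such entry. As in [9], a *cluster functional* is a function of the core that vanishes at $\varnothing$.

**Theorem 7.** *Let $X$ be a stationary max-stable time series with unit Fréchet margins that satisfies (2). Let $\mathcal F$ be admissible and let $w$ satisfy (10). In each of the following cases, $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\Gamma(f,g)=\lim_n\operatorname{Cov}(\mathbb G_nf,\mathbb G_ng)$.*

(a) *Empirical process. The class $\mathcal F$ is defined on $[0,\infty)^T$, and*
$$\mathbb G_nf=n^{-1/2}\sum_{t=1}^n\big(f_w(\mathbf X_t)-\mathbb Ef_w(\mathbf X_t)\big).$$

(b) *Tail empirical process. The thresholds are intermediate, $\mathcal F$ is defined on $[1,\infty)^T$, its members vanish at $(1,\dots,1)$, and*
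$$\mathbb G_nf=k_n^{-1/2}\sum_{t=1}^n\big(f_w(\mathbf Y_{n,t})-\mathbb Ef_w(\mathbf Y_{n,t})\big).$$
*Here*
$$\Gamma(f,g)=\int\Big(\sum_{t\in\mathbb Z}f_w(\xi_{t+T}\vee1)\Big)\Big(\sum_{t\in\mathbb Z}g_w(\xi_{t+T}\vee1)\Big)\,\nu_0(\mathrm d\xi).$$

(c) *Cluster process. The thresholds are intermediate, $\mathcal F$ consists of cluster functionals, and the block lengths satisfy $r_n\to\infty$ and $r_np(u_n)\to0$. With $C_{n,l}=c\big((X_t/u_n)_{(l-1)r_n<t\le lr_n}\big)$,*
$$\mathbb G_nf=k_n^{-1/2}\sum_{l=1}^{\lfloor n/r_n\rfloor}\big(f(C_{n,l})-\mathbb Ef(C_{n,l})\big).$$
*Here $\Gamma(f,g)=\int f(c(\xi))\,g(c(\xi))\,\nu_0(\mathrm d\xi)$.*

*Proof.* See Appendix A. ∎

**Remark 8.** The bivariate limit theorem behind the main result of [20] is case (b) for a class of two indicators. In Theorem 7 the functions need not be monotone or continuous. Neither $u_n$ nor $r_n$ is tied to the speed of convergence in (2). The theorem also covers series that are not strongly mixing, as Proposition 13 shows.

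We apply the theorem to thresholds chosen from the data. Let $\widehat u$ be the $(k+1)$-th largest of $X_1,\dots,X_n$. The Hill estimator is
$$\widehat\gamma=\frac1k\sum_{t=1}^n\log_+(X_t/\widehat u).$$

**Theorem 9.** *Assume (2), $k\to\infty$ and $k^3/n^2\to0$. Then*

$$\sqrt k\,\big(\widehat\chi_{T,n}(\widehat u)-\chi_T\big)\xrightarrow{d}\mathcal N(0,s_T^2),\qquad\sqrt k\,(\widehat\gamma-1)\xrightarrow{d}\mathcal N(0,\sigma^2),$$

*where $s_T^2=\int\big(\#\{t:t+T\subset A(\xi)\}-\chi_T|A(\xi)|\big)^2\,\nu_0(\mathrm d\xi)\in[0,\infty)$.*

For $\alpha$-Fréchet margins, the Hill estimator is centered at $1/\alpha$ and has asymptotic variance $\sigma^2/\alpha^2$. This is the variance known under $\beta$-mixing [8].

*Proof.* Put $u=n/k$. For $y\in[1/2,2]$ define

$$N(y)=N_n(uy),\qquad N^T(y)=\sum_{t=1}^n\mathbf 1\{\min\mathbf X_t>uy\},\qquad H(y)=\sum_{t=1}^n\log_+\frac{X_t}{uy}.$$

The probability that two points of $\eta$ exceed a level $v$ somewhere on $T$ is $O(v^{-2})$. So the three means are $k/y$, $\chi_Tk/y$ and $k/y$, up to uniform errors $O(k^2/n)=o(\sqrt k)$.

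Apply Theorem 7(b) with threshold $u/2$ and weight $w(x)=1+\log_+x$. After division by the weight, each of the three families of functions is bounded by $1$ and pointwise ordered in $y$. Their union is therefore a VC-subgraph class.

The corresponding sums over $t$ in the formula for $\Gamma$ depend continuously on $y$ in $L^2(\nu_0)$. This follows from dominated convergence, since $\nu(\xi_t=x)=0$ for $x>0$. By [24, Example 1.5.10], the processes

$$\frac{N(y)-k/y}{\sqrt k},\qquad\frac{N^T(y)-\chi_Tk/y}{\sqrt k},\qquad\frac{H(y)-k/y}{\sqrt k}$$

are asymptotically equicontinuous in $y$.

Since $N(y)/k\to1/y$ in probability, $\widehat y=\widehat u/u$ tends to $1$ in probability. We have $N(\widehat y)\le k<N(\widehat y-)$, and equicontinuity shows that the largest jump of $N$ is $o_P(\sqrt k)$. Hence $N(\widehat y)=k+o_P(\sqrt k)$, even if the sample has ties. Using equicontinuity again,

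$$\sqrt k\,(\widehat\chi_{T,n}(\widehat u)-\chi_T)=\frac{N^T(1)-\chi_TN(1)}{\sqrt k}+o_P(1),$$
$$\sqrt k\,(\widehat\gamma-1)=\frac{H(1)-N(1)}{\sqrt k}+o_P(1).$$

Both limits are centered normal. By homogeneity of $\nu_0$, the first has variance $s_T^2$.

For the second, let $R(x,y)=\sum_t\nu(\xi_0>x,\xi_t>y)$. Since $\log_+x=\int_1^\infty\mathbf 1\{x>y\}\,\mathrm dy/y$, the variance is

$$\int_1^\infty\!\!\int_1^\infty R(x,y)\frac{\mathrm dx\,\mathrm dy}{xy}-2\int_1^\infty R(1,y)\frac{\mathrm dy}y+R(1,1).$$

The kernel $R$ is symmetric and homogeneous of order $-1$, so the first two terms cancel. The last term is $\sigma^2$. ∎

## 5. Long Range Dependence as Phase Transition

A diverging variance does not rule out a central limit theorem at the standard rate. To prove a converse of Theorem 7, we therefore need a bound that follows from tightness alone.

**Lemma 10.** *Let $Z$ be a real functional of a Poisson process with $\sigma$-finite intensity $\mu$. Let $q,K>0$ satisfy $\mathbb P(|Z|>K)\le q/2$. Suppose that $D_\xi Z\ge s(\xi)R_\xi$, where $s\ge0$ is a measurable deterministic function, $0\le R_\xi\le1$ and $\mathbb ER_\xi\ge q$. Then*

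$$\int(1\wedge s^2)\,\mathrm d\mu\le4(K+1)^2/q^2 .$$

*Proof.* Let $\varphi$ be the projection of $\mathbb R$ onto $[-K-1,K+1]$. Then
$$D_\xi\varphi(Z)\ge(1\wedge s(\xi))\,R_\xi\,\mathbf 1\{|Z|\le K\}.$$
The right side has mean at least $(1\wedge s(\xi))\,q/2$. Now apply (6) to $\varphi(Z)$. ∎

**Theorem 11.** *For a stationary max-stable time series with unit Fréchet margins, the following are equivalent.*

(i) *$X$ is SRD.*

(ii) *All the processes in Theorem 7 converge weakly to tight Gaussian limits.*

(iii) *For some thresholds with $\inf_nu_n>0$ and $k_n=np(u_n)\to\infty$, the variables $(N_n(u_n)-k_n)/\sqrt{k_n}$ are tight.*

*Proof.* Theorem 7 shows that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii). We drop the index $n$ from $u_n$, $k_n$ and $N=N_n(u_n)$, and put $Z=(N-k)/\sqrt k$. We work with the rescaled points $\xi/u$, which form a Poisson process with intensity $\nu/u$. For such a point let
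$$S(\xi)=|A(\xi)\cap[1,n]|.$$
Then $D_\xi N=S(\xi)R_\xi$, where $R_\xi$ is the proportion of times $t\in A(\xi)\cap[1,n]$ with $X_t\le u$. We set $R_\xi=1$ if $S(\xi)=0$. In all cases $\mathbb ER_\xi\ge q:=\inf_ne^{-1/u_n}>0$.

Choose $K$ such that $\mathbb P(|Z|>K)\le q/2$ for all $n$. Since $uk\le n$, Lemma 10 gives a constant $C$, independent of $n$, with

$$\int(S^2\wedge k)\,\mathrm d\nu\le Cn.\tag{11}$$

Next we show that, for every $\varepsilon>0$,

$$\int S\,\mathbf 1\{S>\varepsilon k\}\,\mathrm d\nu=o(n).\tag{12}$$

The variables $N/k$ are nonnegative, have mean $1$ and converge to $1$ in probability. They therefore converge in $L^1$. With $b=(1+q\varepsilon/8)k$, it follows that $\mathbb E[N\mathbf 1\{N>b\}]=o(k)$.

Deleting one point reduces $N$ by the number of exceedances caused by that point alone. These reductions sum to at most $N$, so the Mecke formula gives

$$\mathbb E[N\mathbf 1\{N>b\}]\ge\frac1u\int S(\xi)\,\mathbb E\big[R_\xi\mathbf 1\{N+S(\xi)R_\xi>b\}\big]\,\nu(\mathrm d\xi).$$

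Let $n$ be so large that $K\sqrt k<q\varepsilon k/8$, and suppose $S(\xi)>\varepsilon k$. Then the last indicator equals $1$ on $\{|Z|\le K,\ R_\xi\ge q/4\}$. The inner expectation is thus at least $q-q/2-q/4=q/4$. This proves (12).

Finally, fix $m$ and count the pairs in $A(\xi)\cap[1,n]$ at distance at most $m$. Their number is at most

$$S^2\wedge(2m+1)S\le(S^2\wedge k)+(2m+1)\,S\,\mathbf 1\{S>k/(2m+1)\}.$$

For $n>m$, the $\nu$-integral of this number is $\sum_{|t|\le m}(n-|t|)\chi_t$. Divide by $n$ and let $n\to\infty$. By (11) and (12), $\sum_{|t|\le m}\chi_t\le C$. As $m$ is arbitrary, (2) holds. ∎

We turn to the other assumptions of Theorem 7, using two examples of the following form. Take finitely supported sequences $\phi^{(l)}\ge0$ with maximum $1$, first attained at time $0$. Take weights $\pi_l>0$ with $\sum_l\pi_l\sum_i\phi_i^{(l)}=1$. Let $\eta$ consist of the functions $(z\phi^{(l)}_{t-j})_t$, where the triples $(l,j,z)$ form a Poisson process on $\mathbb N\times\mathbb Z\times(0,\infty)$ with intensity $\pi_lz^{-2}\,\mathrm dz$. We call $l$ the type of the point. This defines a stationary max-stable series with unit Fréchet margins, for which (5) holds.

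For independent observations, square integrability of $w(X_0)$ gives a central limit theorem. A weight of order $\sqrt x/\log x$ has this property but violates (10). Nevertheless, (10) is the exact condition for Theorem 7(a) to hold for all SRD series.

**Proposition 12.** *Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing and violate (10). There is an SRD max-stable series with unit Fréchet margins for which $n^{-1/2}\big(\sum_{t=1}^nw(X_t)-b_n\big)$ is not tight for any constants $b_n$.*

*Proof.* Put $v=(w-w(1))_+$. Choose integers $m_l\ge2$ with $\int_1^{m_l}v(x)x^{-3/2}\,\mathrm dx\ge2^l$. Let
$$\phi_i^{(l)}=(i+1)^{-2}\quad(0\le i<m_l),\qquad\pi_l=c_0\,2^{-l}/\log m_l,$$
where $c_0$ is the normalizing constant. By (5),

$$\sigma^2\le\sum_l\pi_l\int_1^\infty(z\wedge m_l^2)\,z^{-2}\,\mathrm dz=\sum_l\pi_l(1+2\log m_l)<\infty.$$

For $m_l\le z\le m_l^2$, monotonicity gives

$$\sum_{i=1}^{m_l}v(z/i^2)\ge\int_1^{\sqrt z}v(z/s^2)\,\mathrm ds=\frac{\sqrt z}2\int_1^zv(x)x^{-3/2}\,\mathrm dx\ge2^{l-1}\sqrt z .$$

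Consequently,

$$\int\Big(\sum_tv(\xi_t)\Big)^2\,\mathrm d\nu_0\ge\sum_l\pi_l4^{l-1}\log m_l=\infty.\tag{13}$$

Adding $\xi$ increases $\sum_{t=1}^nw(X_t)$ by at least $\sum_{t=1}^nv(\xi_t)\mathbf 1\{X_t\le1\}$. If tightness held, Lemma 10 with $q=e^{-1}$ would give

$$\sup_n\int1\wedge\frac1n\Big(\sum_{t=1}^nv(\xi_t)\Big)^2\,\mathrm d\nu<\infty .$$

For fixed $\xi$, there are $n-O(1)$ shifts that place its support inside $[1,n]$. By (5) and Fatou's lemma, the integral in (13) would then be finite, a contradiction. ∎

The second example shows that (2) does not imply mixing. It also shows that it is not enough for $\mathcal F$ to be Donsker for the marginal law alone.

**Proposition 13.** *There is an SRD max-stable series with the following properties.*

(a) *It is not strongly mixing.*

(b) *Some class of sets is Donsker for i.i.d. copies of $(X_0,X_1)$, while the supremum over this class of the empirical process of $(X_t,X_{t+1})_t$ is not tight.*

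*Proof.* Let $\rho_l=2^{-1/l}$, $d_l=3l^5$ and $\pi_l=c_0l^{-4}$, where $c_0$ is the normalizing constant. Put
$$\phi_i^{(l)}=\phi_{d_l+i}^{(l)}=\rho_l^{\,i}\qquad(0\le i\le l),$$
and let all other entries be zero. By (5), $\sigma^2\le\sum_l\pi_l(2l+2)^2<\infty$.

Take $T=\{0,1\}$ and consider the disjoint sets
$$B_l=\{(x_0,x_1):x_0>1,\ x_1=\rho_lx_0\}.$$
Almost surely, positive values of two different points never have ratio $\rho_l$. So $\mathbf X_t\in B_l$ requires a point of type $l$ with $z>1$ that is positive at time $t$.

(a) Fix $\varepsilon>0$ and put $m=\lfloor\varepsilon/\pi_l\rfloor$. Let $E_l$ be the event that $\mathbf X_t\in B_l$ for some $1\le t\le m$, and let $E'_l$ be the same event $d_l$ time units later. Then
$$\mathbb P(E_l)=\mathbb P(E'_l)\le2(m+l)\pi_l\to2\varepsilon.$$

With probability tending to $(\varepsilon/2)e^{-\varepsilon/2}$, there is exactly one point of type $l$ with $z>2$ and $1\le j\le m$. Given this point, with probability at least $e^{-4}$ all other points are at most $1$ at the times $j$, $j+1$, $j+d_l$ and $j+d_l+1$. Both events then occur. Hence

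$$\liminf_l\big[\mathbb P(E_l\cap E'_l)-\mathbb P(E_l)\mathbb P(E_l')\big]\ge\tfrac\varepsilon2e^{-4-\varepsilon/2}-4\varepsilon^2,$$

which is positive for small $\varepsilon$. The time gap between the two events tends to infinity, so $X$ is not strongly mixing.

(b) We have $\mathbb P(\mathbf X_0\in B_l)\le(2l+2)\pi_l$, so $\sum_l\mathbb P(\mathbf X_0\in B_l)^{1/2}<\infty$. By [11], this implies that the class of all unions of the $B_l$ is Donsker for i.i.d. copies of $\mathbf X_0$.

Add a point of type $l$ with $z>2$ and support in $[1,n]$. It affects at most $2l+4$ of the vectors $\mathbf X_t$. Each of $2l$ of these afterwards lies in $B_l$ with probability at least $e^{-2}$. For large $l$, the mean of $\sum_{t=1}^n\mathbf 1\{\mathbf X_t\in B_l\}$ therefore increases by at least $le^{-2}$.

Let $G_l$ be the Gaussian limit of $\mathbb G_n\mathbf 1_{B_l}$ in Theorem 7(a), with $w\equiv1$. By (6), $\operatorname{Var}G_l\ge\frac12e^{-4}\pi_ll^2$ for large $l$. Thus $\sum_l\mathbb E|G_l|=\infty$.

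The supremum of $|\mathbb G_n|$ over all unions is at least $\frac12\sum_{l\le L}|\mathbb G_n\mathbf 1_{B_l}|$. By Theorem 7(a) for a finite class, this sum converges in law to $\frac12\sum_{l\le L}|G_l|$. The second moment of the limit is at most $\pi/2$ times its squared mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/(2\pi)$. Letting $L\to\infty$ rules out tightness. ∎

Under LRD, Theorem 5 bounds the size of the uniform error but does not identify a limit law. In particular, we make no claim about the nondegenerate LRD limit conjectured in [20].

## Appendix A: Proof of Theorem 7

We use Proposition 4 to approximate each process, uniformly over $\mathcal F$, by one built from independent variables. Note that $\tau(\mathcal F)<\infty$ by Lemma 3.

We say that centered processes *converge regularly* if they converge weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process and their covariances converge to those of the limit.

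**Lemma 14.** *Suppose that, for each $m$, the processes $\mathbb G_n^{(m)}$ converge regularly with limiting covariance $\Gamma_m$. If the processes $\mathbb G_n$ are centered and*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb E\|\mathbb G_n-\mathbb G_n^{(m)}\|_{\mathcal F}^2=0,\tag{14}$$

*then $\mathbb G_n$ converges regularly, with limiting covariance $\lim_m\Gamma_m$.*

*Proof.* Fix a finite linear combination of coordinates. Let $s_n$ and $s_n^{(m)}$ be its standard deviations under the two processes. By (14), $\lim_m\limsup_n|s_n-s_n^{(m)}|=0$. So $\lim_ns_n$ exists, is finite and equals $\lim_m\lim_ns_n^{(m)}$. The same comparison of characteristic functions shows that the linear combination is asymptotically normal with this standard deviation.

By [24, Theorem 1.5.6], asymptotic tightness now reduces to finding finite partitions of $\mathcal F$ on whose cells the oscillation is small with asymptotically high probability. By (14), the partitions for $\mathbb G_n^{(m)}$ with large $m$ also serve for $\mathbb G_n$. Weak convergence follows from [24, Theorem 1.5.4]. ∎

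The next proof uses the standard truncation of a mixed moving maximum; see, e.g., [4]. The bound on pairs of affected times, here and in Theorem 5, is related to the comparison of concurrence probabilities with extremal coefficients in [5].

**Lemma 15.** *Theorem 7(a) holds for $w\equiv1$.*

*Proof.* For $m\ge0$ put

$$X_t^{(m)}=\max_{\xi\in\eta}\xi_t\,\mathbf 1\{|t-a(\xi)|\le m\},$$

and let $\mathbb G_n^{(m)}$ be the centered empirical process of the vectors $\mathbf X_t^{(m)}$. These vectors form a stationary sequence with finite range of dependence. It splits into finitely many subsequences, each of which is i.i.d. Since $\mathcal F$ is Donsker for their common law, $\mathbb G_n^{(m)}$ is asymptotically tight. The central limit theorem for sequences with finite range of dependence then shows that it converges regularly.

It remains to verify (14). We have $X_t^{(0)}\le X_t^{(m)}\le X_t$, and $1/X_t^{(0)}$ is exponential with mean $1/\vartheta$. The maximum defining $X_t$ is attained, so almost surely $X_t^{(m)}=X_t$ for all large $m$. Put

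$$e_t^{(m)}(\xi)=\big|D_\xi\big(\delta_{\mathbf X_t}-\delta_{\mathbf X_t^{(m)}}\big)\big| .$$

For $\mathbb P\otimes\nu$-almost every $(\eta,\xi)$ and each $t$, this vanishes for all large $m$. Moreover,

$$e_t^{(m)}(\xi)\le e_t(\xi):=4\sum_{s\in T}\mathbf 1\{\xi_{t+s}>X_{t+s}^{(0)}\}.$$

By (3),

$$\sum_{t\in\mathbb Z}\int\mathbb E[e_0e_t]\,\mathrm d\nu\le32|T|^2\sigma^2/\vartheta<\infty.$$

Apply Proposition 4 to $\sum_{t=1}^n(\delta_{\mathbf X_t}-\delta_{\mathbf X_t^{(m)}})$. By stationarity,

$$\sup_n\mathbb E\|\mathbb G_n-\mathbb G_n^{(m)}\|_{\mathcal F}^2\le2\pi^2\tau(\mathcal F)^2\sum_{t\in\mathbb Z}\int\mathbb E\big[e_0^{(m)}e_t^{(m)}\big]\,\mathrm d\nu .$$

The right side tends to zero by dominated convergence, and Lemma 14 applies. ∎

**Lemma 16.** *Theorem 7(b) holds for $w\equiv1$, and Theorem 7(c) holds.*

*Proof.* Let $\eta_n=\{\xi/u_n:\xi\in\eta\}$, a Poisson process with intensity $\nu/u_n$. Note that $u_nk_n/n\to1$. Write $\delta'_y=\delta_y$, except that $\delta'_y=0$ for $y=(1,\dots,1)$ in case (b) and for $y=\varnothing$ in case (c).

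In case (b) put
$$\Lambda_n=\sum_{t=1}^n\delta'_{\mathbf Y_{n,t}},\qquad\lambda_\xi=\sum_{t\in\mathbb Z}\delta'_{\xi_{t+T}\vee1}.$$
In case (c) put $T=\{0\}$ and
$$\Lambda_n=\sum_{l=1}^{\lfloor n/r_n\rfloor}\delta'_{C_{n,l}},\qquad\lambda_\xi=\delta'_{c(\xi)}.$$
In both cases $\mathbb G_n=k_n^{-1/2}(\Lambda_n-\mathbb E\Lambda_n)$. The measure $\lambda_\xi$ does not change when $\xi$ is shifted, and $|\lambda_\xi|\le|T||A(\xi)|$. Define

$$L_n^{(m)}=\sum_{\xi\in\eta_n}\mathbf 1\{1\le a(\xi)\le n,\ 1\le|A(\xi)|\le m\}\,\lambda_\xi$$

and $\mathbb G_n^{(m)}=k_n^{-1/2}\big(L_n^{(m)}-\mathbb EL_n^{(m)}\big)$.

*Convergence for fixed $m$.* Put $\widetilde f(\xi)=\mathbf 1\{|A(\xi)|\le m\}\,\lambda_\xi f$, and let $\Pi=\vartheta^{-1}\nu_0(\,\cdot\,\cap\{\xi_0>1\})$. By (5), we can write
$$L_n^{(m)}f=\sum_{i=1}^{J}\widetilde f(\xi^{(i)}).$$
Here the $\xi^{(i)}$ are i.i.d. with law $\Pi$, which does not depend on $n$, and $J$ is an independent Poisson variable with mean $\vartheta n/u_n\to\infty$.

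List the atoms of $\lambda_\xi$ with multiplicity, and pad the list with the point at which all $f$ vanish. This gives
$$\widetilde f=\sum_{l=1}^{m|T|}f\circ\psi_l,$$
with measurable maps $\psi_l$ that do not depend on $f$. The class $\mathcal F$ is Donsker for each law $\Pi\circ\psi_l^{-1}$. Hence the bounded class $\{\widetilde f:f\in\mathcal F\}$ is $\Pi$-Donsker [24, Example 2.10.7].

Now write

$$L_n^{(m)}f-\mathbb EL_n^{(m)}f=\sum_{i=1}^J\big(\widetilde f(\xi^{(i)})-\Pi\widetilde f\big)+(J-\mathbb EJ)\,\Pi\widetilde f$$

and condition on $J$. After division by $\sqrt{\mathbb EJ}$, the two terms converge jointly to a $\Pi$-Brownian bridge and to $\Pi\widetilde f$ times an independent standard normal variable. The covariance of $L_n^{(m)}$ is $\mathbb EJ\cdot\Pi(\widetilde f\widetilde g)$. So $\mathbb G_n^{(m)}$ converges regularly, with

$$\Gamma_m(f,g)=\int_{\{|A|\le m\}}(\lambda_\xi f)(\lambda_\xi g)\,\nu_0(\mathrm d\xi).$$

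By (5) and dominated convergence, $\Gamma_m$ tends to the covariance stated in the theorem.

*The approximation error.* Proposition 4 applies to $\Delta=\Lambda_n-L_n^{(m)}$ with $K=\{1\le a\le n,\ A\neq\emptyset\}$. Together with (5), it gives

$$\mathbb E\|\mathbb G_n-\mathbb G_n^{(m)}\|_{\mathcal F}^2\le2\pi^2\tau(\mathcal F)^2\frac n{u_nk_n}\int h_n\,\mathrm d\nu_0,\qquad h_n(\xi)=\frac1n\sum_{j\in\mathbb Z}\mathbb E|D_{\xi^j}\Delta|^2 .$$

Fix $\xi$ with $a(\xi)=0$. If $A=A(\xi)$ is empty, then $h_n(\xi)=0$ because of the censoring. Otherwise let $A'=\{t-s:t\in A,\ s\in T\}$, a finite set containing $0$. We have

$$|D_{\xi^j}\Lambda_n|\le2\,|(A'+j)\cap[1,n]|,\qquad|D_{\xi^j}L_n^{(m)}|\le|A'|\,\mathbf 1\{1\le j\le n\}.$$

Since $\sum_j|(A'+j)\cap[1,n]|=n|A'|$, it follows that

$$h_n(\xi)\le10|A'|^2\le10|T|^2|A|^2 .\tag{15}$$

We claim that $h_n(\xi)\to0$ if $|A|\le m$. The quantity $|D_{\xi^j}\Delta|$ is at most $3|A'|$, and it vanishes if $A'+j$ does not meet $[1,n]$.

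In case (b), it also vanishes if $A'+j\subset[1,n]$ and $X$ does not exceed $u_n$ on $A'+T+j$. Indeed, $\Lambda_n$ and $L_n^{(m)}$ then both increase by $\lambda_\xi$. Such an exceedance has probability at most $|A'||T|p(u_n)$, and only $O(1)$ values of $j$ remain. Thus
$$h_n(\xi)=O\big(p(u_n)+1/n\big).$$

In case (c), it vanishes if $A+j$ lies within one block and $X$ does not exceed $u_n$ in that block. Such an exceedance has probability at most $r_np(u_n)$. The remaining values of $j$ lie near a block boundary or in the incomplete last block, and there are $O(n/r_n+r_n)$ of them. Thus
$$h_n(\xi)=O\big(r_np(u_n)+1/r_n+r_n/n\big),$$
where $r_n/n=r_np(u_n)/k_n\to0$. This proves the claim in both cases.

By (5), (15) and dominated convergence,

$$\limsup_{n\to\infty}\int h_n\,\mathrm d\nu_0\le10|T|^2\int_{\{|A|>m\}}|A|^2\,\mathrm d\nu_0 .$$

The right side tends to zero as $m\to\infty$. Hence (14) holds and Lemma 14 applies. ∎

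*Proof of Theorem 7.* It remains to insert the weight in (a) and (b). Put $u=1$ in case (a) and $u=u_n$ in case (b). Let $\mathbb G_n^{(m)}$ be the process obtained by replacing $f_w(x)$ with $f_w(x)\mathbf 1\{\max x\le2^m\}$.

Up to the factor $w(2^m)$, these functions form an admissible class, because multiplication by one bounded function preserves the Donsker property [24, Example 2.10.10]. By Lemmas 15 and 16, $\mathbb G_n^{(m)}$ converges regularly.

Split the remainder according to the events $\{2^ju<M_t\le2^{j+1}u\}$, $j\ge m$. On the $j$-th event, the functions divided by $w(2^{j+1})$ form a class with type constant at most $\tau(\mathcal F)$. Apply Theorem 5 at the level $2^ju$, and use $p(2^ju)\le2^{-j}/u$ and $V_n\le n\sigma^2$. Minkowski's inequality gives

$$\big(\mathbb E\|\mathbb G_n-\mathbb G_n^{(m)}\|_{\mathcal F}^2\big)^{1/2}\le C\,\tau(\mathcal F)\,\sigma\sum_{j\ge m}2^{-j/2}w(2^{j+1}),$$

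with $C$ independent of $m$ and $n$. The series converges by (10) and the monotonicity of $w$. So (14) holds, and $\mathbb G_n$ converges regularly by Lemma 14.

Finally, in case (b) we have

$$\sum_{t}|f_w(\xi_{t+T}\vee1)|\le|T|\sum_{j\ge0}w(2^{j+1})\,|A(2^{-j}\xi)|.$$

By (5) and homogeneity, $|A(2^{-j}\xi)|$ has norm $2^{-j/2}\sigma$ in $L^2(\nu_0)$. The right side therefore lies in $L^2(\nu_0)$, and dominated convergence gives the stated formula for $\Gamma$. ∎
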